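# A Contraction Proof of the Robust Convergence Certificate for Stochastic Neural Network Training

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Control theory offers a systematic way to analyze an optimizer. One writes it as a dynamical system, describes its unknown parts by quadratic constraints, and tests a linear matrix inequality (LMI) for feasibility (Lessard et al., 2016). Bao et al. (2026) apply this method to neural network training. They start from the noisy quadratic model of Zhang et al. (2019), which has additive label noise, and add multiplicative minibatch noise and an uncertain Jacobian. Their main result, Theorem 3, says that one LMI certifies convergence of the expected loss to a steady-state risk with rate $\rho^2$.

Their proof is a dissipation argument: it expands a quadratic Lyapunov function along the noisy trajectory. Even in its shortest form, this argument has two drawbacks. First, it must cancel the cross terms involving the label noise, which takes more than the lack of correlation assumed in the theorem. Second, it gives only an upper bound on the loss, so the existence of a steady state is left open.

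In this work, we apply the LMI only to the update *without* label noise. The LMI says that this update is a $\rho$-contraction in mean square, and the triangle inequality then proves the theorem. The proof consists of two displayed lines (Appendix B) and uses nothing about the label noise except its size. When the noise is suitably independent, Pythagoras' theorem can replace the triangle inequality. This recovers the constants of Bao et al., and for fixed perturbation matrices it gives a true limit, reached at rate $\rho^2$.

The ingredients are classical, and we claim no new technique. The simplification is that one step of the dissipation argument disappears, together with the hypothesis it needs. Section 5 makes this comparison precise.

## 2 Background

Section 2.1 recalls the model. Section 2.2 recalls the LMI and explains what it is meant to certify. Appendix A collects the notation.

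### 2.1 Problem setup

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$.

> **Combined system** (Bao et al., 2026, eqs. (25) and (27))
>
> $$\xi_{k+1}=\hat A\xi_k+\hat Bp_k+\sum_{j=1}^N r_k^{(j)}A_j\xi_k+B_\omega\varepsilon_k,\qquad y_k=\hat C_y\xi_k, \tag{1}$$
>
> where $p_k$ stacks the three vectors $p_{l,k}=\Delta_{l,k}\hat C_l\xi_k\in\mathbb R^d$, and $\hat B=[\hat B_1\ \hat B_2\ \hat B_3]$ is partitioned accordingly.

Here $\xi_k\in\mathbb R^n$ is the optimizer state, and $\xi_0$ has a finite second moment. The coefficient matrices are built from the optimizer and the nominal Jacobian, but their form plays no role below. The expected loss is

$$R_k:=\tfrac12\,\mathbb E|y_k|^2 .$$

**Jacobian perturbations** The quadratic constraints of Bao et al. (their eq. (31)) say that

$$|\Delta_{l,k}\,q|\le\delta_l|q|\qquad\text{for all }q\in\mathbb R^d,\quad l=1,2,3. \tag{2}$$

The matrices $\Delta_{l,k}$ may be random, time-varying and state-dependent. This also covers nonlinear operators satisfying (2). If such an operator sends the current input $q$ to $p$, then so does the matrix $pq^\top/|q|^2$ (zero if $q=0$), whose norm is at most $\delta_l$.

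**Noise** The minibatch vectors $r_k=(r_k^{(1)},\dots,r_k^{(N)})$ are i.i.d. Their entries are independent and centered, with variances $\sigma_j^2$. The label noise satisfies

$$\mathbb E[\varepsilon_k]=0,\qquad \mathbb E[\varepsilon_k\varepsilon_k^\top]=\gamma I,\qquad \mathbb E[\varepsilon_k\varepsilon_\tau^\top]=0\quad(k\ne\tau). \tag{3}$$

Bao et al. take $\gamma=1$ in their statement and the inverse batch size in their proof. We allow any $\gamma\ge0$.

Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi_0$, the noise before step $k$, and the perturbations up to and including step $k$. The state $\xi_k$ is $\mathcal F_k$-measurable.

**Assumption 1** (Fresh minibatches)**.** *The vector $r_k$ is independent of $\mathcal F_k$.*

This is implicit in the model. Bao et al. use it when they average over the noise of step $k$ with $\xi_k$ and $p_k$ held fixed.

### 2.2 The LMI certificate

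The LMI (32) of Bao et al. has unknowns $P\succ0$ and $\lambda_1,\lambda_2,\lambda_3\ge0$, and its blocks $\hat D_l$ are zero. Written as an inequality between quadratic forms, it states that for all $x\in\mathbb R^n$ and $p=(p_1,p_2,p_3)\in\mathbb R^{3d}$,

$$|\hat Ax+\hat Bp|_P^2+\sum_{j=1}^N\sigma_j^2|A_jx|_P^2+\sum_{l=1}^3\lambda_l\big(\delta_l^2|\hat C_lx|^2-|p_l|^2\big)\le\rho^2|x|_P^2. \tag{4}$$

Multiplying $P$ and the $\lambda_l$ by a common positive number preserves (4). We may therefore assume throughout that

$$P\succeq\tfrac12\hat C_y^\top\hat C_y. \tag{5}$$

**The meaning of convergence** What Bao et al. derive under the name of convergence to a steady-state risk is a bound $R_k\le c\rho^{2k}+\bar R$. The floor $\bar R$ is proportional to $\gamma$ and does not depend on the initial state. Theorem 1 proves this for all the perturbations above.

Read literally, the phrase asks for $|R_k-R_\infty|\le c\rho^{2k}$. Theorem 2 proves this for fixed matrices $\Delta_l$, and also for the worst case over deterministic time-varying ones. For an individual time-varying or state-dependent perturbation, the literal statement is false (Section 4.1).

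## 3 Certifying convergence by contraction

Section 3.1 isolates the contraction property. Section 3.2 uses it to state the theorem of Bao et al. with explicit constants, and Section 3.3 treats the limit.

### 3.1 The update as a contraction

We rewrite (1) as

$$\xi_{k+1}=G_k\xi_k+w_k,\qquad G_k:=\hat A+\sum_{l=1}^3\hat B_l\Delta_{l,k}\hat C_l+\sum_{j=1}^Nr_k^{(j)}A_j,\qquad w_k:=B_\omega\varepsilon_k. \tag{6}$$

We measure random vectors in the Hilbert space norm $\|z\|:=(\mathbb E|z|_P^2)^{1/2}$. By (5), every square-integrable $z$ satisfies

$$\tfrac12\mathbb E|\hat C_yz|^2\le\|z\|^2 . \tag{7}$$

The only consequence of the LMI that we need is

$$\|G_kz\|\le\rho\|z\|\qquad\text{for every square-integrable, $\mathcal F_k$-measurable }z. \tag{8}$$

This is the first step in the proof of Theorem 1. Our bounds involve two constants, which measure the initial state and the label noise:

$$v:=\|\xi_0\|^2,\qquad \nu:=\|w_k\|^2=\gamma\operatorname{Tr}(B_\omega^\top PB_\omega).$$

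### 3.2 Certifying the convergence rate

**Theorem 1** (Convergence rate of the combined system; Theorem 3 of Bao et al.)**.** *Consider the system of Section 2.1. Suppose that (4) holds for some $0<\rho<1$, $P\succ0$ and $\lambda_1,\lambda_2,\lambda_3\ge0$, scaled as in (5). Then for all $k\ge0$,*

$$R_k\le\Big(\rho^k\sqrt v+\frac{\sqrt\nu}{1-\rho}\Big)^2\le 2v\,\rho^{2k}+\frac{2\nu}{(1-\rho)^2}. \tag{9}$$

*If in addition $\mathbb E[\varepsilon_k\mid\mathcal F_k,r_k]=0$ for all $k$, the constants improve to*

$$R_k\le v\,\rho^{2k}+\nu\,\frac{1-\rho^{2k}}{1-\rho^2}. \tag{10}$$

Appendix B contains the proof. The extra condition for (10) follows from the independence that Bao et al. invoke in their proof.

**Comparison of constants** Put $M=\hat C_y^\top\hat C_y$. The explicit bound of Bao et al. is

$$R_k\le\frac{s_+}{s_-}R_0\,\rho^{2k}+\frac{\nu}{s_-}\cdot\frac{1-\rho^{2k}}{1-\rho^2},$$

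where $s_-$ and $s_+$ are the smallest and largest eigenvalues of $M^{-1/2}PM^{-1/2}$. This bound does not change when $P$ is rescaled, so take $s_-=\frac12$. Then (5) holds and $v\le2s_+R_0=(s_+/s_-)R_0$. Hence (10) implies their bound whenever $M$ is invertible. It also applies to heavy-ball and Nesterov momentum, where $M$ is a $2d\times2d$ matrix of rank at most $d$ and $M^{-1/2}$ does not exist.

### 3.3 Existence of the steady-state risk

Let $\mathcal D$ be a nonempty set of matrix triples $(\Delta_1,\Delta_2,\Delta_3)$ satisfying (2). Let $R_k^{\mathcal D}$ be the supremum of $R_k$ over all deterministic sequences of perturbations from $\mathcal D$. When $\mathcal D$ has one element, this is just the expected loss under a fixed perturbation.

**Theorem 2** (Convergence to the steady-state risk)**.** *Suppose that (4) holds as in Theorem 1, and that $\xi_0$, the sequence $(r_k)$ and the sequence $(\varepsilon_k)$ are mutually independent. Then there is a number $R_\infty^{\mathcal D}\le\nu/(1-\rho^2)$, not depending on $\xi_0$, such that for all $k\ge0$,*

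$$-\frac{\nu}{1-\rho^2}\,\rho^{2k}\le R_k^{\mathcal D}-R_\infty^{\mathcal D}\le v\,\rho^{2k}. \tag{11}$$

The proof is again in Appendix B. Among themselves, the $\varepsilon_k$ need only be uncorrelated.

## 4 Examples

Two examples show that the extra hypotheses behind (10) and (11) cannot simply be dropped. They are not used in the proofs.

Both concern full-batch gradient descent on one parameter and one data point, with unit Jacobian and unit learning rate. In the model of Bao et al., this gives

$$\hat A=0,\quad \hat B=-[1\ 1\ 1],\quad \hat C_l=\hat C_y=1,\quad B_\omega=-1,\quad r_k=0,\quad\gamma=1.$$

Fix $0<\rho<1$ and take $\delta_l=\rho/3$, $P=\frac12$ and $\lambda_l=\frac32$. Then (5) holds, and (4) reduces to $(p_1+p_2+p_3)^2\le3(p_1^2+p_2^2+p_3^2)$, which is the Cauchy–Schwarz inequality. With $\Delta_{l,k}=-a_k/3$ and $\xi_0=0$, the system becomes

$$\xi_{k+1}=a_k\xi_k-\varepsilon_k,\qquad|a_k|\le\rho,\qquad R_k=\tfrac12\mathbb E[\xi_k^2],\qquad\nu=\tfrac12 .$$

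### 4.1 Varying perturbations

> **Insight 1:** under a varying perturbation, the expected loss need not have a limit.

Let the $\varepsilon_k$ be independent uniform signs. Take $a_k=0$ for even $k$ and $a_k=\rho$ for odd $k$. For $k\ge1$, the loss $R_k$ alternates between $\frac12$ and $\frac12(1+\rho^2)$. The time-invariant feedback $a_k=\rho\,\mathbf 1\{|\xi_k|=1\}$ produces the same trajectory. For general perturbations, the theorem must therefore be read as an upper bound.

### 4.2 Uncorrelated label noise

> **Insight 2:** if the label noise is only uncorrelated, the dissipation bound can fail, and the triangle inequality is sharp.

We use the classical Walsh functions. Let $b_0,b_1,\dots$ be independent uniform signs. Write $k+1=\sum_{i\in I}2^i$ in binary and set $\varepsilon_k=\prod_{i\in I}b_i$. This sequence satisfies (3).

Unless $k+1$ is a power of two, $\varepsilon_k$ is a product of earlier noise values, since $b_i=\varepsilon_{2^i-1}$. At these steps take $a_k=-\rho\,\varepsilon_k\operatorname{sign}(\xi_k)$, which depends only on the past. Then $|\xi_{k+1}|=\rho|\xi_k|+1$. At the remaining steps take $a_k=0$, so that $|\xi_{k+1}|=1$. The gaps between powers of two are unbounded, so

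$$\limsup_{k\to\infty}R_k=\frac{\nu}{(1-\rho)^2}>\frac{\nu}{1-\rho^2}.$$

Thus the first bound in (9) is asymptotically attained, while (10) fails by the factor $(1+\rho)/(1-\rho)$. This does not affect the i.i.d. Gaussian label noise with which Bao et al. introduce their model. It does show that their proof uses more than their theorem states.

## 5 Related work on proofs of LMI certificates

**Dissipation arguments** The shortest earlier argument we know for results of this type is that of Hu & Lessard (2017, Theorem 2), in the stochastic form of Hu et al. (2017, Lemma 1 and Remark 1). Aybat et al. (2020) and Van Scoy & Lessard (2021) use related certificates for additive gradient noise. Applied to (1) with nothing superfluous, the argument has four steps:

1. Evaluate the LMI and discard the multiplier terms.
2. Average over the minibatch.
3. Cancel the cross terms of the label noise with the mean update and with the minibatch noise.
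4. Iterate a scalar recursion and compare with the loss.

Our proof of (9) keeps steps 1, 2 and 4 and omits step 3. Section 4.2 shows that step 3 is in fact invalid under (3) alone. Bounding the cross terms by Young's inequality with a fixed weight would increase the factor $\rho^2$ in the recursion, whereas working with the unsquared norm preserves the rate. The refinement (10) restores step 3 as a single orthogonality relation. That part is the dissipation argument in geometric form.

The proof of Bao et al. carries out step 4 by a weighted telescoping sum and a two-sided eigenvalue comparison, both taken from the proofs of their Theorems 1 and 2. Neither is needed here.

**Existence of a limit** Earlier proofs typically construct a stationary object first. For quadratics with additive noise, Aybat et al. (2020, Lemma 3.1) solve a Lyapunov equation and then apply a trace inequality and Gelfand's formula. They also remark that a limit may fail to exist in general. For momentum methods, Lee et al. (2026) obtain a stationary solution from the theory of iterated random functions. Theorem 2 only requires bounding the tail of a scalar series.

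## 6 Other related work

LMIs for systems with multiplicative noise, and the use of multipliers for norm-bounded uncertainty, are treated by Boyd et al. (1994). Pham (2008) combines contraction with the triangle inequality to bound the mean distance between trajectories of a deterministic contraction driven by noise. That is the closest precedent we know for the proof of (9). Mean-square contraction is central to Lee et al. (2026), and Bach & Moulines (2013) use the $L^2$ triangle inequality to separate initial error from noise in least-squares regression.

The proof of Theorem 2 borrows three standard devices. The expansion in products of random matrices is common in linear stochastic approximation (Durmus et al., 2021). The resulting series is the impulse-response form of the squared $H_2$ norm; see Hosoe et al. (2022) for i.i.d. coefficients. Indexing time backwards from the horizon is familiar from Diaconis & Freedman (1999).

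## A Table of notations

| Symbol | Description |
|---|---|
| $\xi_k$, $R_k$ | Optimizer state and expected loss |
| $r_k$, $\varepsilon_k$ | Minibatch noise and label noise |
| $\Delta_{l,k}$, $\delta_l$ | Jacobian perturbations and their norm bounds |
| $\mathcal F_k$ | Information fixed before minibatch $k$ is drawn |
| $G_k$, $w_k$ | Linear and additive parts of the update, eq. (6) |
| $\lVert z\rVert$ | Mean-square norm $(\mathbb E[z^\top Pz])^{1/2}$ |
| $v$, $\nu$ | $\lVert\xi_0\rVert^2$ and $\lVert w_k\rVert^2$ |

## B Deferred proofs

*Proof of Theorem 1.* Let $z$ be square-integrable and $\mathcal F_k$-measurable, and put $p_l=\Delta_{l,k}\hat C_lz$. Then $G_kz=\hat Az+\hat Bp+\sum_jr_k^{(j)}A_jz$. Given $\mathcal F_k$, the vectors $z$ and $p$ are fixed, while the $r_k^{(j)}$ remain independent and centered by Assumption 1. Hence

$$\mathbb E\big[\,|G_kz|_P^2\bigm|\mathcal F_k\big]=|\hat Az+\hat Bp|_P^2+\sum_{j=1}^N\sigma_j^2|A_jz|_P^2\le\rho^2|z|_P^2 .$$

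The inequality follows from (4), whose multiplier terms are nonnegative by (2). Taking expectations proves (8). With $z=\xi_k$, the triangle inequality gives

$$\|\xi_{k+1}\|=\|G_k\xi_k+w_k\|\le\rho\|\xi_k\|+\sqrt\nu .$$

By induction, $\|\xi_k\|\le\rho^k\sqrt v+\sqrt\nu/(1-\rho)$. Since $R_k\le\|\xi_k\|^2$ by (7), this proves (9).

If $\mathbb E[\varepsilon_k\mid\mathcal F_k,r_k]=0$, then $w_k$ is orthogonal to $G_k\xi_k$, which is determined by $\mathcal F_k$ and $r_k$. Pythagoras' theorem then gives $\|\xi_{k+1}\|^2\le\rho^2\|\xi_k\|^2+\nu$, and induction gives (10). $\square$

*Proof of Theorem 2.* Fix a sequence $D=(D_1,D_2,\dots)$ in $\mathcal D$. For the horizon $k$, use the perturbation $D_i$ at step $k-i$, for $1\le i\le k$. Every deterministic choice of the first $k$ perturbations arises in this way. Unrolling (6) gives

$$\xi_k=G_{k-1}\cdots G_0\,\xi_0+\sum_{m=0}^{k-1}G_{k-1}\cdots G_{k-m}\,w_{k-1-m},$$

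where an empty product is the identity. Since $w_{k-1-m}$ is $\mathcal F_{k-m}$-measurable, repeated use of (8) bounds the norm of the $m$-th summand by $\rho^m\sqrt\nu$. Likewise, the first term has norm at most $\rho^k\sqrt v$.

Given all the minibatches, the matrices $G_i$ are fixed, and the mixed second moments of $\xi_0,w_0,w_1,\dots$ vanish by (3) and independence. The losses of the $k+1$ terms therefore add. By (7),

$$R_k=h_k(D)+\sum_{m=0}^{k-1}e_m(D),\qquad0\le h_k(D)\le v\rho^{2k},\qquad0\le e_m(D)\le\nu\rho^{2m},$$

where $h_k(D)$ is the loss of the first term and, with $|\cdot|_F$ the Frobenius norm,

$$e_m(D)=\tfrac{\gamma}{2}\,\mathbb E\,\big|\hat C_y\,G_{k-1}\cdots G_{k-m}B_\omega\big|_F^2 .$$

This product is built from $D_1,\dots,D_m$ and $m$ i.i.d. minibatches, so $e_m(D)$ does not depend on $k$. Thus $S(D):=\sum_{m\ge0}e_m(D)$ is at most $\nu/(1-\rho^2)$, does not depend on $\xi_0$, and satisfies

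$$S(D)-\frac{\nu}{1-\rho^2}\,\rho^{2k}\le R_k\le S(D)+v\rho^{2k}.$$

Taking suprema over $D$ proves (11) with $R_\infty^{\mathcal D}=\sup_DS(D)$. $\square$
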